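\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}^{+}}

\title{A convergence threshold and tight rates\\ for the federated Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the federated Kaczmarz algorithm (FedRK) of Jeong, Needell and Wu is guaranteed to converge. Linear convergence, at an unspecified rate, was known when the server performs one iteration per round or the clients solve their equations exactly. For $\tau$ local and $\tau_g$ server iterations, we prove linear convergence in mean square whenever $\tau_g(1-\mu)^\tau<1$, where $1-\mu$ is the worst randomized Kaczmarz rate of a client. This threshold is sharp up to an absolute constant. The rate is explicit, and away from the threshold it is tight in the worst case up to an absolute constant. We also show that FedRK can diverge almost surely for every finite $\tau\ge2$ and every $\tau_g\ge2$, as soon as two clients participate. Finally, we prove that a rescaling of the local updates, which needs no extra communication, gives the tight rate for all $\tau$ and $\tau_g$.
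\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study how the numbers of local and server iterations govern the convergence of the federated Kaczmarz algorithm \cite{JNW}. In federated learning \cite{McMahan}, the data stay with a number of clients, who exchange model updates with a server. The randomized Kaczmarz algorithm (RK) \cite{Kaczmarz,SV} solves a consistent system $Ax=b$, with $A\in\R^{m\times n}$, by repeatedly projecting onto the solution set of one equation. The equation is drawn with probability proportional to the squared norm of its row.

Jeong, Needell and Wu \cite{JNW} combined the two as follows. The equations are divided among $M$ clients, and client $i\in[M]=\{1,\dots,M\}$ holds a subsystem $A_ix=b_i$. In each round, $N$ clients run $\tau$ steps of RK from the global position. The server turns their displacements into hyperplanes and runs $\tau_g$ steps of RK on these; see Algorithm~\ref{alg:fedrk}. The value $\tau=\infty$ means that each client projects exactly onto the solution set of its subsystem.

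\begin{algorithm}[ht]
\caption{FedRK \cite{JNW}}\label{alg:fedrk}
\begin{algorithmic}
\State Input: $x^{(0)}\in\R^n$, $N\in[M]$, $\tau\in\mathbb N\cup\{\infty\}$, $\tau_g\in\mathbb N$
\For{$t=0,1,\dots$}
  \State Draw a set $S^{(t)}$ of $N$ clients
  \For{$i\in S^{(t)}$}
    \State From $x_i^{(t,0)}=x^{(t)}$, compute the RK iterates $x_i^{(t,1)},\dots,x_i^{(t,\tau)}$ for $A_ix=b_i$
    \State Send $\Delta_i=x_i^{(t,\tau)}-x^{(t)}$ to the server
  \EndFor
  \State For each $\Delta_i\neq0$, form $H_i=\{z:\ip{\Delta_i}{z}=\ip{\Delta_i}{x^{(t)}+\Delta_i}\}$
  \State From $x^{(t)}$, project $\tau_g$ times, each time onto a uniformly drawn $H_i$
  \State Call the result $x^{(t+1)}$ (if every $\Delta_i$ is zero, $x^{(t+1)}=x^{(t)}$)
\EndFor
\end{algorithmic}
\end{algorithm}

The main theorems of \cite{JNW} state that the mean squared error decays like $\beta^t$, for some unspecified $\beta<1$, when $\tau_g=1$ and when $\tau=\infty$. In the first case the server adopts the output of one client. In the second, every $H_i$ contains the solution. In both cases no step can increase the error. The remaining case, with $\tau$ finite and $\tau_g\ge2$, is the one used in the experiments of \cite{JNW}. Its difficulty is that the hyperplanes $H_i$ generally miss the solution, so the server solves the wrong system, and solving it more accurately can do harm.

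We work under two assumptions. The system may be overdetermined or underdetermined.

\begin{assumption}\label{as:system}
The system $Ax=b$ is consistent and $A$ has no zero row. We write $x^*$ for the solution nearest to $x^{(0)}$.
\end{assumption}

\begin{assumption}\label{as:sampling}
The set $S^{(t)}$ is uniform among the subsets of $[M]$ of size $N$, and every draw in the algorithm uses fresh independent randomness.
\end{assumption}

\noindent Any other fixed positive probabilities for the rows of a client, such as uniform ones, are covered by rescaling the equations. Let $\lmin$ denote the smallest nonzero eigenvalue. The accuracy of the local solves is described by
\[
W_i=\frac{A_i^TA_i}{\norm{A_i}_F^2},\qquad \mu=\min_{i\in[M]}\lmin(W_i),\qquad \rho=(1-\mu)^\tau .
\]
The progress available in one round is described by
\[
B=\frac1M\sum_{i=1}^M\bigl(I-(I-W_i)^\tau\bigr),\qquad \lambda=\lmin(B),\qquad \Lambda=\norm{B},\qquad
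\gamma=\frac{\lambda}{\Lambda+1/N+1/\tau_g}.
\]
For $\tau=\infty$ we take limits, so that $\rho=0$. We write $X^{(t)}$ for the random global position after $t$ rounds. Our first result is the following.

\begin{theorem}\label{thm:main}
If $\tau_g\rho<1$, then Algorithm~\ref{alg:fedrk} satisfies
\[
\E\norm{X^{(t)}-x^*}^2\le\beta^t\norm{x^{(0)}-x^*}^2\quad\text{for all }t\ge0,\qquad
\beta=1-\frac{1-\sqrt{\tau_g\rho}}{1+\sqrt{\tau_g\rho}}\cdot\frac{\gamma}{3}.
\]
If $\tau=1$, the bound holds for every $\tau_g$ with $\beta=1-\gamma/3$.
\end{theorem}

\noindent The condition $\tau_g\rho<1$ is automatic when $\tau_g=1$ or $\tau=\infty$. Theorem~\ref{thm:main} therefore contains both main theorems of \cite{JNW} and their extension to underdetermined systems. The condition does not involve the conditioning of the whole matrix $A$. For instance, $\tau\ge\mu^{-1}\ln(4\tau_g)$ local steps give $\beta\le1-\gamma/9$.

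The condition cannot be relaxed by more than a constant factor. Since $W_i$ has trace one, either $\mu=1$, in which case $\rho=0$, or $\mu\le1/2$.

\begin{theorem}\label{thm:threshold}
Let $N\ge2$, $2\le\tau<\infty$ and $0<\mu_0\le1/2$, and suppose that $\tau_g(1-\mu_0)^\tau\ge10^5$. There are a partitioned system of full column rank, with $\mu\ge\mu_0$ and at most three unknowns, and a point $x^{(0)}\neq x^*$, for which Algorithm~\ref{alg:fedrk} satisfies
\[
\E\norm{X^{(t)}-x^*}^2\ge2^t\norm{x^{(0)}-x^*}^2\quad\text{for all }t\ge0.
\]
\end{theorem}

\noindent Thus, for $N\ge2$, mean square convergence on all systems with $\mu\ge\mu_0$
\[
\text{holds if}\quad \tau>\frac{\ln\tau_g}{-\ln(1-\mu_0)},\qquad\text{and fails if}\quad 2\le\tau\le\frac{\ln\tau_g-12}{-\ln(1-\mu_0)}.
\]
The growth in Theorem~\ref{thm:threshold} comes from rare events. If the clients may be badly conditioned, then divergence can occur with probability one, already for $\tau=\tau_g=N=2$.

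\begin{theorem}\label{thm:as}
Let $N\ge2$, $2\le\tau<\infty$ and $\tau_g\ge2$. There are a partitioned system of full column rank in two unknowns, and a nonempty open set of initial points, for which Algorithm~\ref{alg:fedrk} satisfies
\[
\liminf_{t\to\infty}\frac1t\ln\norm{X^{(t)}-x^*}>0\quad\text{almost surely}.
\]
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Fix $N$, $\tau$ and $\tau_g$. Algorithm~\ref{alg:fedrk} converges to $x^*$ in mean square, for every partitioned consistent system and every initial point, if and only if $\tau\in\{1,\infty\}$ or $\tau_g=1$ or $N=1$.
\end{corollary}

The clients can remove this instability on their own. The squared lengths of the local steps determine the point of the line $x^{(t)}+\R\Delta_i$ that is closest to $x^*$. This is the line search of Gearhart and Koshy \cite{GK}, which Tam \cite{Tam} extended to affine subspaces. We use the formula of Rieger \cite[Theorem~4]{Rieger}; see \cite{WSHX} for a recent convergence analysis. In those works the search accelerates a sequential method. Here it serves to move $H_i$ so that it passes through $x^*$. The server and the size of the messages are unchanged.

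\begin{algorithm}[ht]
\caption{FedRK with rescaling}\label{alg:rescaled}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:fedrk}, except that a client with $\Delta_i\ne0$ does the following before sending:
\State \quad $D_i\gets\sum_{0\le k<\tau}\norm{x_i^{(t,k+1)}-x_i^{(t,k)}}^2$ \quad (for $\tau=\infty$, $D_i\gets\norm{\Delta_i}^2$)
\State \quad $\Delta_i\gets\bigl(\frac12+\frac{D_i}{2\norm{\Delta_i}^2}\bigr)\Delta_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rescaled}
For all $N$, $\tau$ and $\tau_g$, Algorithm~\ref{alg:rescaled} satisfies
\[
\E\norm{X^{(t)}-x^*}^2\le(1-\gamma/3)^t\,\norm{x^{(0)}-x^*}^2\quad\text{for all }t\ge0.
\]
\end{theorem}

\noindent The experiments in \cite{JNW} suggest that additional local steps speed up convergence. For Algorithm~\ref{alg:rescaled} we can quantify this effect, and it multiplies with the gain from additional clients and server steps.

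\begin{corollary}\label{cor:speedup}
Let $W=\frac1M\sum_iW_i$ and $\eta=\max_i\norm{W_i}$. For finite $\tau$,
\[
\frac1\gamma\le\frac{1+(\tau-1)\eta}{\lmin(W)}\Bigl(\norm{W}+\frac1{\tau N}+\frac1{\tau\tau_g}\Bigr).
\]
In particular, if $\tau\le1/\eta$ and $\tau\min\{N,\tau_g\}\le1/\norm{W}$, then each round of Algorithm~\ref{alg:rescaled} multiplies the mean squared error by at most $1-\tau\min\{N,\tau_g\}\lmin(W)/18$.
\end{corollary}

\noindent When the $A_i$ have equal Frobenius norms, $1-\lmin(W)$ is the rate given in \cite{SV} for one step of RK on the whole system. Our last theorem shows that $\gamma$ has the right order in all of its parameters.

\begin{theorem}\label{thm:lower}
Let $d\in\mathbb N$ and $1/2\le c<1$, and let $N$, $\tau$, $\tau_g$ be arbitrary. There are a partitioned system with $\rho=0$, $\lambda=\frac{1-c}{2d}$ and $\Lambda=\frac{1+c}{2d}$, and a point $x^{(0)}\ne x^*$, such that every realization of either algorithm satisfies
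\[
\norm{X^{(t)}-x^*}^2\ge e^{-24\gamma t}\norm{x^{(0)}-x^*}^2\quad\text{for all }t\ge0.
\]
\end{theorem}

Rates of this shape are known for methods that average the local updates and then extrapolate. Richt\'arik and Tak\'a\v{c} \cite[Theorem~5.1]{RT} average $N$ independent exact projections. With a step size computed from $\Lambda$, they obtain the factor $1-\lambda/(1/N+(1-1/N)\Lambda)$. See \cite{Necoara,Moorman} for related Kaczmarz methods, and \cite{FedExP,LAR,LR} for federated methods with adaptive extrapolation or inexact proximal steps. For $\tau=\infty$, $N=M$ and $\tau_g\to\infty$, a round of FedRK produces the circumcenter of the global position and its reflections through the local solution sets; parallel circumcenter methods are studied in \cite{BBGS}. For clients that sample from one common distribution, a matrix of the form $I-(I-W)^\tau$ is used in \cite{NDDG} to obtain accelerated minimax rates. None of these analyses covers a server that iterates on hyperplanes which miss the solution.

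\subsection{Contribution}

First, we extend the convergence theorems of \cite{JNW} to the whole range $\tau_g\rho<1$, for the algorithm as it was proposed, and we show that this range is the largest possible up to a constant factor. Second, we replace the unspecified constant $\beta$ by an explicit rate, with a matching lower bound. Third, we find exactly which triples $(N,\tau,\tau_g)$ give convergence on all consistent systems, by constructing almost surely divergent examples for all other triples. Finally, we show that a known line search, applied at the clients, gives the tight rate without any restriction on the parameters.

\subsection{Organization}

Section~\ref{sec:main} contains the convergence proofs. They all rest on Theorem~\ref{thm:tech}, an estimate for one round in which the hyperplanes may be displaced from the solution. Section~\ref{sec:examples} contains the three constructions behind Theorems~\ref{thm:threshold}, \ref{thm:as} and~\ref{thm:lower}. The longer proofs are preceded by roadmaps. Section~\ref{sec:discussion} describes the limits of our results and some open questions.

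\section{Main Results}\label{sec:main}

\subsection{Notation}\label{sec:notation}

Both algorithms commute with translations, so we take $x^*=0$ and $b=0$. Then $x^{(0)}$ lies in the row space $V$ of $A$. So do all later iterates, since every step is along a combination of rows. We abbreviate $K=\tau_g$.

Let $Q_i$ be the orthogonal projection onto the row space of $A_i$. Let $B_i=I-(I-W_i)^\tau$, which equals $Q_i$ when $\tau=\infty$. Each $B_i$ is positive semidefinite with kernel $\ker A_i$. Hence $\ker B=\ker A$, and
\begin{equation}\label{eq:spectral}
\ip{x}{Bx}\ge\lambda\norm{x}^2,\qquad \norm{Bx}^2\le\Lambda\ip{x}{Bx},\qquad x\in V.
\end{equation}

We study one round, started at a fixed $x\in V$, with selected set $S$. It is convenient to let all $M$ clients perform their local runs, independently of each other and of $S$. Let $y_i$ be the last local iterate of client $i$, let $\Delta_i=y_i-x$ be its displacement before any rescaling, and let $D_i$ be as in Algorithm~\ref{alg:rescaled}. We call client $i$ \emph{active} if $\Delta_i\neq0$, and write $S'$ for the set of active clients in $S$. Put $u_i=\Delta_i/\norm{\Delta_i}$ if $i$ is active and $u_i=0$ otherwise.

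In both algorithms the hyperplane of an active client has the form
\[
H_i=\{z:\ip{u_i}{z}=\xi_i\},
\]
where the \emph{offset} $\xi_i$ is a function of the run of client $i$. For an inactive client we set $\xi_i=0$. The server draws $j_1,\dots,j_K$ independently and uniformly from $S'$ and computes
\begin{equation}\label{eq:server}
z_0=x,\qquad z_k=(I-u_{j_k}u_{j_k}^T)z_{k-1}+\xi_{j_k}u_{j_k},\qquad k=1,\dots,K.
\end{equation}
If $S'$ is empty we draw the $j_k$ from $S$, so that \eqref{eq:server} gives $z_K=x$. In all cases $z_K$ is the next global position.

\subsection{A technical theorem}

We begin with two lemmas about the local runs. Part (a) of the first is the identity behind the line search \cite[Lemma~1]{Rieger}, and part (b) is the estimate of \cite{SV}. We include their short proofs.

\begin{lemma}\label{lem:local}
For every client $i$, the following hold.
\begin{itemize}
\item[(a)] $D_i=\norm{x}^2-\norm{y_i}^2=\norm{Q_ix}^2-\norm{Q_iy_i}^2$, and $-2\ip{\Delta_i}{x}=\norm{\Delta_i}^2+D_i$.
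\item[(b)] $\E\norm{Q_iy_i}^2\le\rho\norm{Q_ix}^2$.
\item[(c)] $\E\Delta_i=-B_ix$ and $\E\norm{\Delta_i}^2\le\frac32\ip{x}{B_ix}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\tau=\infty$ we have $\Delta_i=-Q_ix$ and all claims are immediate. For finite $\tau$ the local iterates are $x_0=x$ and $x_{k+1}=(I-\Pi_k)x_k$. Here the $\Pi_k$ are independent orthogonal projections onto rows of $A_i$, with mean $W_i$.

By Pythagoras' theorem, $\norm{x_{k+1}-x_k}^2=\norm{x_k}^2-\norm{x_{k+1}}^2$. This also equals $\norm{Q_ix_k}^2-\norm{Q_ix_{k+1}}^2$, because $(I-Q_i)x_k$ does not depend on $k$. Summing over $k$ and expanding $\norm{x+\Delta_i}^2$ gives (a).

Given $x_k$, the squared step has mean $\ip{x_k}{W_ix_k}\ge\mu\norm{Q_ix_k}^2$. So $\E\norm{Q_ix_{k+1}}^2\le(1-\mu)\E\norm{Q_ix_k}^2$, which gives (b).

Since $\E x_k=(I-W_i)^kx$, we have $\E\Delta_i=-B_ix$. By Jensen's inequality,
\[
\E D_i=\sum_{k=0}^{\tau-1}\E\ip{x_k}{W_ix_k}\ge\sum_{k=0}^{\tau-1}\ip{x}{W_i(I-W_i)^{2k}x}\ge\frac12\ip{x}{B_ix}.
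\]
The last step uses $\sum_{k<\tau}s(1-s)^{2k}=\frac{1-(1-s)^{2\tau}}{2-s}\ge\frac12(1-(1-s)^\tau)$ for $s\in[0,1]$. By (a), $\E\norm{\Delta_i}^2=2\ip{x}{B_ix}-\E D_i$, and (c) follows.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $g=\frac1N\sum_{i\in S}\Delta_i$, $h=\frac1N\sum_{i\in S}\norm{\Delta_i}^2$ and $a=\ip{x}{Bx}$. Then
\[
\E\ip{g}{x}=-a,\qquad \E h\le\frac32a,\qquad \E\norm{g}^2\le\Bigl(\Lambda+\frac3{2N}\Bigr)a.
\]
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:local}(c), and so does the third when $N=1$. Let $N\ge2$, and let $(i,j)$ be a uniformly drawn ordered pair of distinct clients. Their runs are independent, and $\sum_l\norm{B_lx}^2\ge M\norm{Bx}^2$. Therefore
\[
\E\ip{\Delta_i}{\Delta_j}=\frac{M^2\norm{Bx}^2-\sum_l\norm{B_lx}^2}{M(M-1)}\le\norm{Bx}^2\le\Lambda a.
\]
It remains to note that $\E\norm{g}^2=\frac1N\E h+(1-\frac1N)\E\ip{\Delta_i}{\Delta_j}$.
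\end{proof}

\begin{theorem}\label{thm:tech}
Let $0\le\omega<1/K$, and suppose that the offsets satisfy
\begin{equation}\label{eq:offset}
\E\xi_i^2\le\omega\,\E\ip{u_i}{x}^2\qquad\text{for all }i\in[M].
\end{equation}
Then the output of \eqref{eq:server} satisfies
\[
\E\norm{z_K}^2\le\Bigl(1-\frac{1-\sqrt{K\omega}}{1+\sqrt{K\omega}}\cdot\frac\gamma3\Bigr)\norm{x}^2.
\]
\end{theorem}

\emph{Roadmap of the proof for Theorem~\ref{thm:tech}:} As in the analysis of RK for noisy systems \cite{Needell}, a server step removes $\ip{u_j}{z}^2$ from the squared error and adds $\xi_j^2$. In Step~1 we show that the total amount added is, on average, at most a fraction $K\omega$ of the total amount removed. In Step~2 we bound the amount removed from below by a quantity that does not involve the offsets. In Step~3 we bound this quantity by testing it against the averaged update $g$. This is how the rate of extrapolated averaging \cite{RT} appears, although the server never computes a step size.

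\begin{proof}
We may assume $x\ne0$. The two terms in \eqref{eq:server} are orthogonal, so
\[
\norm{z_k}^2=\norm{z_{k-1}}^2-\ip{u_{j_k}}{z_{k-1}}^2+\xi_{j_k}^2 .
\]
The variables $\xi_{j_k}$ have the same distribution, and hence
\begin{equation}\label{eq:balance}
\E\norm{z_K}^2=\norm{x}^2-\Gamma+K\,\E\xi_{j_1}^2,\qquad \Gamma=\sum_{k=1}^K\E\ip{u_{j_k}}{z_{k-1}}^2 .
\end{equation}
Let $\mathcal F$ be the $\sigma$-algebra generated by $S$ and the local runs.

\emph{Step 1.} Put $\pi_i=\mathbf 1_{\{i\in S\}}/(1+\vert S'\setminus\{i\}\vert)$. If $i$ is active, then $\Prob(j_1=i\mid\mathcal F)=\pi_i$. If it is not, then $\xi_i=0$ and $u_i=0$. Moreover, $\pi_i$ is independent of the run of client $i$. By \eqref{eq:offset},
\begin{equation}\label{eq:loss}
\E\xi_{j_1}^2=\sum_{i=1}^M\E\pi_i\,\E\xi_i^2\le\omega\sum_{i=1}^M\E\pi_i\,\E\ip{u_i}{x}^2=\omega\,\E\ip{u_{j_1}}{x}^2\le\omega\Gamma .
\end{equation}
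Together with \eqref{eq:balance}, this gives
\begin{equation}\label{eq:step1}
\E\norm{z_K}^2\le\norm{x}^2-(1-K\omega)\Gamma .
\end{equation}

\emph{Step 2.} Draw $i_1,i_2,\dots$ independently and uniformly from all of $S$. Define $z'_k$ by \eqref{eq:server} with $i_k$ in place of $j_k$. If $S'\neq\emptyset$, deleting the inactive indices leaves an independent uniform sequence in $S'$, which we may use as $j_1,j_2,\dots$. An inactive index does not move $z'_k$ and contributes zero to $\sum_{k=1}^K\ip{u_{i_k}}{z'_{k-1}}^2$. This sum is therefore a partial sum of $\sum_{k=1}^K\ip{u_{j_k}}{z_{k-1}}^2$. If $S'=\emptyset$, both sums vanish.

Let $U$ be the $n\times N$ matrix with columns $u_i/\sqrt N$ for $i\in S$, and put
\[
G=U^TU,\qquad p=U^Tx,\qquad v=(\xi_i/\sqrt N)_{i\in S},\qquad q_k=U^T\,\E[z'_k\mid\mathcal F].
\]
By the preceding comparison and Jensen's inequality,
\begin{equation}\label{eq:lazy}
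\Gamma\ge\sum_{k=0}^{K-1}\E\ip{u_{i_{k+1}}}{z'_k}^2=\sum_{k=0}^{K-1}\E\norm{U^Tz'_k}^2\ge\sum_{k=0}^{K-1}\E\norm{q_k}^2 .
\end{equation}
Averaging the recursion for $z'_k$ gives $\E[z'_k\mid\mathcal F]=(I-UU^T)\E[z'_{k-1}\mid\mathcal F]+Uv$. Thus $q_k=(I-G)q_{k-1}+Gv$, and
\[
q_k=(I-G)^kp+\bigl(I-(I-G)^k\bigr)v .
\]
The matrix $G$ is positive semidefinite with trace at most one, so the second term has norm at most $\norm{v}$. Since $\vert S'\vert\le N$, we have $\norm{v}^2\le\E[\xi_{j_1}^2\mid\mathcal F]$. Hence $\E\norm{v}^2\le\omega\Gamma$ by \eqref{eq:loss}. Define $\Gamma_0=\sum_{k=0}^{K-1}\E\norm{(I-G)^kp}^2$. Minkowski's inequality and \eqref{eq:lazy} yield
\begin{equation}\label{eq:step2}
\sqrt{\Gamma_0}\le\sqrt\Gamma+\sqrt{K\,\E\norm{v}^2}\le\bigl(1+\sqrt{K\omega}\bigr)\sqrt\Gamma .
\end{equation}

\emph{Step 3.} For $0<s\le1$ we have $(1-s)^{2K}\le1/(1+2Ks)$, and so
\[
\sum_{k=0}^{K-1}(1-s)^{2k}=\frac{1-(1-s)^{2K}}{s(2-s)}\ge\frac1{1/K+2s}.
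\]
The outer inequality also holds at $s=0$. Applying it to the eigenvalues of $G$ gives $\Gamma_0\ge\E\ip{p}{R^{-1}p}$, where $R=K^{-1}I+2G$.

Let $w=(\norm{\Delta_i}/\sqrt N)_{i\in S}$. In the notation of Lemma~\ref{lem:moments}, $Uw=g$ and $\norm{w}^2=h$. Consequently $\ip{p}{w}=\ip{x}{g}$ and $\ip{w}{Rw}=h/K+2\norm{g}^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments},
\[
a^2=\bigl(\E\ip{p}{w}\bigr)^2\le\E\ip{p}{R^{-1}p}\;\E\ip{w}{Rw}\le\Gamma_0\Bigl(\frac3{2K}+2\Lambda+\frac3N\Bigr)a .
\]
Since $a\ge\lambda\norm{x}^2>0$ by \eqref{eq:spectral}, we obtain $\Gamma_0\ge\gamma\norm{x}^2/3$. By \eqref{eq:step2},
\[
(1-K\omega)\Gamma\ge\frac{1-K\omega}{(1+\sqrt{K\omega})^2}\,\Gamma_0\ge\frac{1-\sqrt{K\omega}}{1+\sqrt{K\omega}}\cdot\frac\gamma3\norm{x}^2 .
\]
The theorem now follows from \eqref{eq:step1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Theorem~\ref{thm:rescaled} and Corollary~\ref{cor:speedup}}

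For both theorems it is enough to verify \eqref{eq:offset} at every $x\in V$. We then apply Theorem~\ref{thm:tech} conditionally on $X^{(t)}$ and use induction on $t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Algorithm~\ref{alg:fedrk} the hyperplane $H_i$ passes through $y_i$, so $\xi_i=\ip{u_i}{y_i}$. The vectors $x$ and $y_i$ differ by a multiple of $u_i$. Therefore
\begin{equation}\label{eq:uD}
\ip{u_i}{x}^2-\xi_i^2=\norm{x}^2-\norm{y_i}^2=D_i ,
\end{equation}
also when $i$ is inactive. Since $u_i$ lies in the row space of $A_i$, we have $\xi_i^2\le\norm{Q_iy_i}^2$. Lemma~\ref{lem:local}(a) and (b) now give
\[
\E\xi_i^2\le\rho\norm{Q_ix}^2,\qquad \E D_i\ge(1-\rho)\norm{Q_ix}^2 .
\]
Hence $(1-\rho)\E\xi_i^2\le\rho\,\E D_i$. By \eqref{eq:uD}, this is \eqref{eq:offset} with $\omega=\rho$.

If $\tau=1$, then $u_i$ is a multiple of the sampled row, and $y_i$ is orthogonal to that row. So $\xi_i=0$, and \eqref{eq:offset} holds with $\omega=0$.
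\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rescaled}]
An active client sends $\sigma_i\Delta_i$, where $\sigma_i=\frac12+D_i/(2\norm{\Delta_i}^2)>0$. Its hyperplane has normal $u_i$ and passes through $x+\sigma_i\Delta_i$. By Lemma~\ref{lem:local}(a),
\[
\ip{\Delta_i}{x+\sigma_i\Delta_i}=-\tfrac12\bigl(\norm{\Delta_i}^2+D_i\bigr)+\sigma_i\norm{\Delta_i}^2=0 .
\]
So $\xi_i=0$, and \eqref{eq:offset} holds with $\omega=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speedup}]
For $0\le s\le\eta$ we have $1-\tau s\le(1-s)^\tau\le(1-s)/(1+(\tau-1)s)$, and hence
\[
\frac{\tau s}{1+(\tau-1)\eta}\le1-(1-s)^\tau\le\tau s .
\]
Applying this to each $W_i$ and averaging gives $\frac{\tau}{1+(\tau-1)\eta}W\preceq B\preceq\tau W$. The matrices $B$ and $W$ have the same kernel, so the bound on $1/\gamma$ follows. Under the additional hypotheses, this bound is at most $6/(\tau\min\{N,K\}\lmin(W))$, and we apply Theorem~\ref{thm:rescaled} to one round.
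\end{proof}

\section{Examples}\label{sec:examples}

In all three examples $b=0$ and $A$ has full column rank, so $x^*=0$. A round then commutes with multiplication of the starting point by a nonzero scalar. We write $L(\varphi)$ for the line in $\R^2$ spanned by $(\cos\varphi,\sin\varphi)$, and we describe an equation in two unknowns by its line of solutions. If a client has a single equation and is active, then its hyperplane is the solution set of that equation.

\subsection{Divergence above the threshold}

\emph{Roadmap of the proof for Theorem~\ref{thm:threshold}:} We use two clients, each of which could solve the system alone. With constant probability one of them does so. With probability at least a constant multiple of $(1-\mu_0)^\tau$, the other gets only halfway. The server then sees two lines at an angle of order $K^{-1/2}$, which meet at a distance of order $\sqrt K$ from the solution. Its $K$ steps cover a fixed fraction of that distance, so the squared error grows by a factor of order $K$.

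\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
It suffices to treat $M=N=2$ in $\R^2$. For larger $N$, add a third unknown and $N-2$ clients whose only equation sets that unknown to zero. If its initial value is zero, these clients are never active.

Let $\nu=\max\{\mu_0,1/\tau\}\le1/2$ and $q=1/(2\tau)$. Since $(1-1/\tau)^\tau\ge1/4$, we have
\begin{equation}\label{eq:nu}
K(1-\nu)^\tau\ge10^5/4 .
\end{equation}
Note also that $K\ge10^5$. Define $\alpha\in(0,0.01)$ by $\sin\alpha=2/\sqrt K$. Client~1 has four equations, with lines
\[
L(\alpha),\qquad L(\alpha+\pi/2),\qquad L(\alpha+\pi/4),\qquad L(\alpha-\pi/4)
\]
and with squared row norms $1-\nu-q$, $\nu-q$, $q$, $q$, respectively. These numbers sum to one, so they are the sampling probabilities. Client~2 has the same equations rotated by $\pi/2$. Both $W_1$ and $W_2$ have eigenvalues $\nu$ and $1-\nu$, so $\mu=\nu\ge\mu_0$.

Let $\mathcal A$ be the union of the two coordinate axes. We claim that a round started at any $x\in\mathcal A$ satisfies
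\begin{equation}\label{eq:claim}
\E\bigl[\norm{z_K}^2\mathbf 1_{\{z_K\in\mathcal A\}}\bigr]\ge2\norm{x}^2 .
\end{equation}
The theorem follows from this by induction, with $x^{(0)}=(1,0)$. Rotation by $\pi/2$ exchanges the two clients, so we need only prove \eqref{eq:claim} for $x=(1,0)$.

Let $E_1$ be the event that client~1 uses one of the lines $L(\alpha\pm\pi/4)$ at exactly one step, which is not the last, and uses $L(\alpha)$ at all other steps. Since $1-\nu-q\ge(1-\nu)(1-1/\tau)$,
\[
\Prob(E_1)=2q(\tau-1)(1-\nu-q)^{\tau-1}\ge(1-1/\tau)^\tau(1-\nu)^{\tau-1}\ge\tfrac14(1-\nu)^\tau .
\]
On $E_1$ we have $y_1=s(\cos\alpha,\sin\alpha)$. Here $s=\frac12(\cos\alpha\pm\sin\alpha)$ if the exceptional step is the first, and $s=\frac12\cos\alpha$ otherwise. In every case, both $s$ and $\cos\alpha-s$ lie in $[0.49,0.51]$.

Let $E_2$ be the event that $y_2=0$. It occurs if client~2 uses its first two lines, which are perpendicular, at two consecutive steps. For a given pair of steps this has probability $2(1-\nu-q)(\nu-q)\ge1/(4\tau)$. There are $\lfloor\tau/2\rfloor\ge\tau/3$ disjoint consecutive pairs, so
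\[
\Prob(E_2)\ge1-e^{-1/12}\ge1/13 .
\]

Fix local runs in $E_1\cap E_2$. Then $H_2$ is the vertical axis, and $H_1$ is the line through $y_1$ with normal $x-y_1$. They meet at
\[
\zeta=\Bigl(0,\,-\frac{\cos\alpha-s}{\sin\alpha}\Bigr),\qquad \norm{\zeta}\ge0.245\sqrt K .
\]
Since $\norm{x-y_1}^2=(\cos\alpha-s)^2+\sin^2\alpha\le0.52^2$, the acute angle $\psi$ between them satisfies
\[
\sin^2\psi=\frac{s^2\sin^2\alpha}{\norm{x-y_1}^2}\ge\frac{3.5}K .
\]
The first server step ends within distance $\norm{x-\zeta}\le\norm{\zeta}+1$ of $\zeta$. Each later step multiplies the distance to $\zeta$ by $\cos\psi$ if it changes lines, and does nothing otherwise. If $J$ is the number of changes, then
\[
\norm{z_K}\ge\norm{\zeta}-(\norm{\zeta}+1)\cos^J\psi .
\]
The variable $J$ is binomial with parameters $K-1$ and $1/2$, and it is independent of $j_K$. Moreover,
\[
\E\cos^J\psi=\Bigl(\frac{1+\cos\psi}2\Bigr)^{K-1}\le\exp\Bigl(-\frac{(K-1)\sin^2\psi}4\Bigr)\le e^{-0.8}<0.45 .
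\]
Conditionally on $j_K=2$, which has probability $1/2$, the point $z_K$ lies in $\mathcal A$. Its conditional expected norm is at least $0.55\norm{\zeta}-0.45\ge\sqrt K/8$. By Jensen's inequality, the independence of $E_1$ and $E_2$, and \eqref{eq:nu}, the left side of \eqref{eq:claim} is at least
\[
\frac{(1-\nu)^\tau}4\cdot\frac1{13}\cdot\frac12\cdot\frac K{64}=\frac{K(1-\nu)^\tau}{6656}>2 .\qedhere
\]
\end{proof}

\subsection{Almost sure divergence}

\emph{Roadmap of the proof for Theorem~\ref{thm:as}:} All lines lie within an angle $\epsilon$ of each other, so an ordinary projection changes the logarithm of the error by $O(\epsilon^2)$. One special client has two equations. Two of its steps can nearly cancel, and then it reports a line tilted by about $45^\circ$. Projecting onto that line can increase the logarithm of the error by about $\epsilon/2$. A decrease of order $\epsilon$ is possible only if the special client is selected in two consecutive rounds. When there are many clients, this happens much less often than the increase.

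\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $m_0\ge2N$ be an integer and let $\epsilon>0$ be small; both are chosen at the end. There are $M=2m_0+1$ clients. Of these, $m_0$ have the single line $L(0)$, and $m_0$ have the single line $L(\epsilon)$. We call them clients of type~$0$ and of type~$\epsilon$. The special client, with index $\star$, has two unit rows, with lines $L(\epsilon)$ and $L(\epsilon^2)$. The constants in $O(\cdot)$ depend only on $\tau$ and $K$, and all estimates hold for $\epsilon$ small in terms of $\tau$ and $K$. The open set of initial points is
\[
\Omega=\bigl\{r(\cos\varphi,\sin\varphi):r>0,\ \vert\varphi\vert<(3K+3)\epsilon\bigr\}.
\]

\emph{Step 1: a general round.} Let $x=(\cos\varphi,\sin\varphi)\in\Omega$. Let $\varphi_i\in\{0,\epsilon^2,\epsilon\}$ be the angle of the last line used by client $i$. Every local projection turns the iterate by $O(\epsilon)$. Hence $y_i=r_i(\cos\varphi_i,\sin\varphi_i)$ with $1-O(\epsilon^2)\le r_i\le1$, and
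\begin{equation}\label{eq:Delta}
\Delta_i=(0,\varphi_i-\varphi)+O(\epsilon^2).
\end{equation}
Put $w_k=z_k-x$. The server recursion becomes
\[
w_0=0,\qquad w_k=(I-u_{j_k}u_{j_k}^T)w_{k-1}+\Delta_{j_k},
\]
so $\norm{w_k}\le K(\vert\varphi\vert+\epsilon)+O(\epsilon^2)=O(\epsilon)$. Writing $(w)_1$ for the first coordinate of $w$, we get
\begin{equation}\label{eq:log}
\ln\norm{z_K}=(w_K)_1+O(\epsilon^2)=O(\epsilon).
\end{equation}

Call an active client \emph{flat} if it has a single equation or if $\vert\varphi_i-\varphi\vert\ge\epsilon/2$. A flat client has $(u_i)_1=O(\epsilon)$. In the first case this holds because $u_i$ is normal to its line, and in the second it follows from \eqref{eq:Delta}. Server steps have length $O(\epsilon)$. So a step that uses a flat client changes the first coordinate by $O(\epsilon^2)$. In particular,
\begin{equation}\label{eq:flat}
\ln\norm{z_K}=O(\epsilon^2)\quad\text{if all clients in $S'$ are flat.}
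\end{equation}

We next check that $z_K\in\Omega$. If $\vert\varphi\vert\le2\epsilon$, the bound on $\norm{w_K}$ shows that the angle of $z_K$ has absolute value at most $(2+3K)\epsilon+O(\epsilon^2)$. If $\vert\varphi\vert>2\epsilon$, then all clients are active and flat. In that case $z_K-y_{j_K}$ has norm $O(\epsilon)$ and is orthogonal to $u_{j_K}$, so its second coordinate is $O(\epsilon^2)$. The angle of $z_K$ is then $\varphi_{j_K}+O(\epsilon^2)$. In both cases $z_K\in\Omega$, so the iterates never leave $\Omega$.

\emph{Step 2: a round started on $L(0)$ or $L(\epsilon)$.} We show that
\begin{equation}\label{eq:regular}
\ln\norm{z_K}\ge-O(\epsilon^2)\quad\text{whenever }\varphi\in\{0,\epsilon\}.
\end{equation}
By \eqref{eq:flat}, we may assume that the special client belongs to $S'$ and is not flat. Then $(\varphi,\varphi_\star)$ is $(\epsilon,\epsilon)$ or $(0,\epsilon^2)$, and $\Delta_\star=O(\epsilon^2)$.

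In the first case $\Delta_\star$ is parallel to $x$. After a projection onto $H_\star$ we have $\ip{x}{w_k}=\ip{x}{\Delta_\star}=O(\epsilon^2)$, and so $(w_k)_1=O(\epsilon^2)$. All other steps use flat clients. Hence $(w_K)_1=O(\epsilon^2)$, and \eqref{eq:log} gives \eqref{eq:regular}.

In the second case $x=(1,0)$, and the clients of type~$0$ are inactive. The vector $\Delta_\star=(r_\star\cos(\epsilon^2)-1,\,r_\star\sin(\epsilon^2))$ has a negative first entry and a positive second entry. So $H_\star$ has a unit direction vector $v=(v_1,v_2)$ with $v_1,v_2>0$. Up to errors $O(\epsilon^2)$, the projections onto $L(\epsilon)$ and $H_\star$ act on $w=O(\epsilon)$ by
\[
w\mapsto\bigl((w)_1,\epsilon\bigr)\qquad\text{and}\qquad w\mapsto\ip{v}{w}v ,
\]
respectively. Let $\hat w_k$ be obtained from $\hat w_0=0$ by applying these two maps in the order chosen by the server. The maps are $1$-Lipschitz, so $w_K=\hat w_K+O(\epsilon^2)$. They also preserve the closed positive quadrant, so $(\hat w_K)_1\ge0$. This proves \eqref{eq:regular}.

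Within the second case, suppose that the special client uses $L(\epsilon)$ at its first step and $L(\epsilon^2)$ at its other $\tau-1\ge1$ steps. Then $r_\star=\cos\epsilon\,\cos(\epsilon-\epsilon^2)=1-\epsilon^2+O(\epsilon^3)$. It follows that
\[
\Delta_\star=\epsilon^2(-1,1)+O(\epsilon^3),\qquad v_1v_2=\tfrac12+O(\epsilon).
\]
Suppose also that the last two server projections are onto $L(\epsilon)$ and $H_\star$, in this order. Then $(\hat w_K)_1\ge v_1v_2\,\epsilon$, and therefore
\begin{equation}\label{eq:gain}
\ln\norm{z_K}\ge\epsilon/2-O(\epsilon^2).
\end{equation}

\emph{Step 3: many rounds.} Let $\chi_t$ be the indicator of $\star\in S^{(t)}$. These variables are independent, with mean $\delta=N/M$. If $\chi_{t-1}=0$, then $X^{(t)}\in L(0)\cup L(\epsilon)$. Indeed, in round $t-1$ either the last projection was onto one of these lines, or no selected client was active and the position was already on one of them.

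For $t\ge1$, let $E_t$ be the event that all of the following hold:
\begin{itemize}
\item $S^{(t-1)}$ consists of clients of type~$0$, so that $X^{(t)}\in L(0)$;
\item $S^{(t)}$ consists of the special client and $N-1$ clients of type~$\epsilon$;
\item in round $t$, the special client and the server make the choices that lead to \eqref{eq:gain}.
\end{itemize}
On $E_t$, all $N$ clients of round $t$ are active. Since $m_0\ge2N$,
\[
\Prob(E_t)\ge4^{-N}\cdot\delta\,4^{-N}\cdot2^{-\tau}\cdot\frac{N-1}{N^2}=c_0\delta ,
\]
where $c_0>0$ depends only on $N$ and $\tau$. We use \eqref{eq:flat} if $\chi_t=0$, \eqref{eq:regular} if $\chi_{t-1}=0$, \eqref{eq:gain} on $E_t$, and \eqref{eq:log} in the remaining case. This gives a constant $C=C(\tau,K)$ such that
\[
\ln\frac{\norm{X^{(t+1)}}}{\norm{X^{(t)}}}\ge\frac\epsilon2\mathbf 1_{E_t}-C\epsilon\,\chi_{t-1}\chi_t-C\epsilon^2,\qquad t\ge1 .
\]

Generate each choice of the server from a uniform variable $\theta\in(0,1]$, by taking the $\lceil\theta\vert S'\vert\rceil$-th element of $S'$. The random inputs of the rounds (the set of clients, the row indices and these uniform variables) are then independent and identically distributed. The right side above is a fixed bounded function of the inputs of rounds $t-1$ and $t$. The strong law of large numbers, applied to even and odd $t$ separately, gives
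\[
\liminf_{t\to\infty}\frac1t\ln\norm{X^{(t)}}\ge\epsilon\Bigl(\frac{c_0\delta}2-C\delta^2-C\epsilon\Bigr)\quad\text{almost surely}.
\]
Choose $m_0$ so large that $\delta\le c_0/(4C)$, and then choose $\epsilon<c_0\delta/(4C)$ small enough for the estimates above. The right side is then positive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The cases $\tau\in\{1,\infty\}$ and $\tau_g=1$ are covered by Theorem~\ref{thm:main}. If $N=1$, the server has at most one hyperplane, so its output is the same as for $\tau_g=1$. In every other case, Theorem~\ref{thm:as} and Fatou's lemma give a system for which $\E\norm{X^{(t)}-x^*}^2\to\infty$.
\end{proof}

\subsection{Slow convergence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\R^{2d}$ as an orthogonal sum of $d$ planes. In each plane choose two unit vectors with inner product $c$. Let each of these $2d$ vectors be the only row of $N$ clients, so that $M=2dN$. Then $\mu=1$, $\rho=0$ and $B_i=W_i$, and the eigenvalues of $B$ are $(1\pm c)/(2d)$. Also $D_i=\norm{\Delta_i}^2$, so the two algorithms coincide.

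Let the component of $x^{(0)}$ in each plane be a unit vector orthogonal to one of the two rows in that plane. The clients holding that row are inactive. During a round, the component is therefore either left unchanged or projected onto the solution line of the other row. In the second case its norm is multiplied by $c$. In both cases it is again orthogonal to one of the two rows, so the same description applies to every round.

At most $r=\min\{N,K,d\}$ components change in a round. By the inequality of arithmetic and geometric means,
\[
\norm{X^{(t)}}^2\ge d\,c^{2rt/d}=c^{2rt/d}\norm{x^{(0)}}^2 .
\]
Since $c\ge1/2$, we have $\ln(1/c)\le2(1-c)=4d\lambda$. Since $\Lambda\le1/d$, we have $\Lambda+1/N+1/K\le3/r$, that is, $r\lambda\le3\gamma$. Hence $c^{2rt/d}\ge e^{-8r\lambda t}\ge e^{-24\gamma t}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the worst-case stability of FedRK is governed by the product $\tau_g(1-\mu)^\tau$. When this product is at most $1/4$, the mean squared error falls by a constant factor every $O((\Lambda+1/N+1/\tau_g)/\lambda)$ rounds. When it is large, the algorithm can diverge. The rescaled algorithm attains the same bound on the number of rounds for all parameters.

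Several questions remain. We have not optimized the constant $10^5$, and we do not know the exact critical value of $\tau_g(1-\mu)^\tau$. Our divergent systems are specially constructed, and they do not contradict the convergence observed for Gaussian matrices in \cite{JNW}. For such matrices \eqref{eq:offset} may hold with $\omega$ much smaller than $\rho$, and Theorem~\ref{thm:tech} would then cover short local runs without rescaling. Finally, Theorem~\ref{thm:lower} concerns the two algorithms studied here. It does not exclude a better dependence on $\Lambda/\lambda$ for a server that uses momentum or keeps hyperplanes from earlier rounds.

\end{document}
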